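# WHICH DISTRIBUTION DOES ADAPTIVE WEIGHTING GENERATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MeanFlow weights each training example by the inverse $p$-th power of its squared residual. This rule is known to move the regression target at each noisy state, but the distribution obtained by integrating the moved targets has not been identified. We identify it for high-dimensional mixtures of well-conditioned log-concave classes whose means are close compared with their spread. The population generator agrees, seed by seed, with the unweighted generator of a different mixture, in which each class probability is divided by the $p$-th power of the class's total variance. The error can be as small as $O(d^{-1/2})$ on samples of norm about $\sqrt d$. The preference for concentrated classes can also cause complete collapse. For general subgaussian data and $0<p<1$, a single example near the mean, repeated in a fraction $\pi\gg d^{-p/2}$ of the data, becomes the exact output with probability tending to one. This threshold is sharp for Gaussian data, and we also determine it for every $p\ge1$. Even a convex loss that resists outliers at each state can therefore be taken over by a vanishing fraction of the data.

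## 1 INTRODUCTION

MeanFlow and improved MeanFlow (iMF) generate a sample in one network call (Geng et al., 2025; 2026). Both multiply the squared error between a prediction $f$ and a velocity target $Y$ by the detached weight

$$w_{\rm adapt}(f,Y)=(\|f-Y\|^2+\varepsilon)^{-p}. \tag{1}$$

Anonymous (2027) showed that a stationary prediction is the mean of a reweighted conditional law, and that for $p\le1$ this selected law has no more total variance than the original. That theorem describes one noisy state. The accompanying experiments show that the effect on samples has no fixed direction: rare groups shrink in planar examples and grow on long-tailed CIFAR-10.

We ask which training distribution an *unweighted* model would need in order to produce the same generator, and how far it can be from the actual data. A simple answer need not exist, because the selected law changes with the state, the time and the prediction. In high dimension, however, a trajectory can commit to a class while the prediction is still close to the data mean. The weights that decide the outcome can then be computed from the data alone. Our contributions are:

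- **The generated law.** For mixtures with class probabilities $\pi_k$ and total variances $T_k$, adaptive weighting reproduces the exact flow of the mixture with probabilities proportional to $\pi_kT_k^{-p}$, up to a vanishing error. This holds for every $p>0$ and every choice among stationary predictions (Theorem 1).
- **Capture by one example.** A repeated example of vanishing mass can become the output for all but a vanishing fraction of seeds (Theorem 3).
- **A sharp threshold.** For Gaussian data, the critical mass has order $d^{-p/2}$ for $p<1$, $d^{-1/2}/\log d$ for $p=1$, and $d^{1/2-p}$ for $p>1$ (Theorems 3 and 4).

All results concern population predictions, with no neural fitting.

## 2 RELATED WORK

**Weighting and generated distributions.** Kim et al. (2025) observed that pseudo-Huber regression changes the marginals of a flow. Anonymous (2027) expressed a group's selected probability at a fixed state through its average weight, and studied generation numerically. We start from that fixed-state representation.

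The closest analysis of generation is by Heilmann & Ochs (2026), who study the geometric median, corresponding to $p=1/2$ and $\varepsilon=0$. They show that the field is unchanged for Gaussian data. In general they bound its integrated squared change by the optimal flow-matching loss, which has order $d$ in our setting. They leave the description of the induced distribution open. Theorem 1 supplies one for high-dimensional mixtures and includes their loss.

**Robust objectives.** Khrapov et al. (2024) and Li & Dong (2026) use robust losses to resist corrupted training data. The latter raise the breakdown point of their procedure as an open question. Heilmann & Ochs (2026) prove that the geometric median reduces the effect of a distant contaminating point on bounded data. We find the opposite behavior for a central point. It is classical that a geometric median can stick to a data point (Vardi & Zhang, 2000). Our contribution is to follow this attraction through the whole flow and find its threshold.

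**Class commitment.** Diffusion trajectories choose their class in a particular range of noise levels (Biroli et al., 2024; Li & Chen, 2024), including when classes differ only beyond their means (Achilli et al., 2026). These works concern the unweighted model, and we borrow their picture. Our proof also uses two known ideas: concentration keeps the geometric median near the mean (Minsker & Strawn, 2023), and log-concavity controls the expansion of the exact flow (Kim & Milman, 2012).

## 3 THE GENERATED LAW

### 3.1 Stationary predictions and their trajectories

Let $X\sim\mathbb P$ be data in $\mathbb R^d$, and let $G\sim\mathcal N(0,I)$ be independent. The path is $X_t=(1-t)X+tG$, with target $Y=G-X$. We use the coordinates

$$s=(1-t)/t,\qquad z=x_t/t,$$

so that generation runs from $s=0$ to $s=\infty$. Given $sX+G=z$, the data have law

$$\mathbb P_{s,z}(\mathrm dx)\propto n_{s,z}(x)\,\mathbb P(\mathrm dx),\qquad n_{s,z}(x)=\exp\big(s\langle z,x\rangle-s^2\|x\|^2/2\big).$$

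Write the velocity prediction as $f=z-(1+s)a$. Then $f-Y=(1+s)(X-a)$, and (1) is proportional to $w_s(\|X-a\|^2)$, where

$$w_s(r)=(r+\varepsilon_s)^{-p},\qquad \varepsilon_s=\frac{\varepsilon}{(1+s)^2},\qquad \rho_s(r)=\int_0^r w_s(v)\,\mathrm dv.$$

We call $a$ *stationary* if

$$\int w_s(\|x-a\|^2)(x-a)\,\mathbb P_{s,z}(\mathrm dx)=0, \tag{2}$$

and *optimal* if it globally minimizes $\int\rho_s(\|x-a\|^2)\,\mathbb P_{s,z}(\mathrm dx)$. Optimal predictions are stationary. For $p\le1/2$, strict convexity makes the stationary prediction unique, so the two notions agree.

The sampling equation $\mathrm dx_t/\mathrm dt=f$ becomes

$$\frac{\mathrm dz_s}{\mathrm ds}=a,\qquad z_0=G. \tag{3}$$

An *adaptive trajectory* is a locally absolutely continuous solution whose derivative lies, for almost every $s$, in the convex hull of the stationary predictions. An *optimal trajectory* uses optimal predictions instead. This definition includes every rule for choosing among roots. For the laws considered here, both prediction sets are nonempty, locally bounded and have closed graph, so local solutions exist (Filippov, 1988). Our estimates exclude blow-up on the events where they apply.

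The output is $x_0=\lim_{t\to0}x_t$. It is also the one-call output of an iMF model whose diagonal and corrected predictions both equal $f$, since then $\frac{\mathrm d}{\mathrm dt}[(t-r)u(x_t,r,t)]=f$ for the average velocity $u$.

The *exact flow* of $\mathbb P$ takes $a$ to be the mean of $\mathbb P_{s,z}$. Its state at time $s$ has the law of $sX+G$, and its output has law $\mathbb P$ (Lipman et al., 2023).

### 3.2 Inverse-variance characterization

Let $\mathbb P=\sum_{k=1}^K\pi_k\mathbb P_k$ with all $\pi_k>0$. Class $k$ has density $e^{-V_k}$ with $V_k\in C^2$, mean $\mu_k$, covariance $\Sigma_k$ and total variance $T_k=\operatorname{tr}\Sigma_k$. Labels are hidden from the model. Assume that, for some $\beta\ge1$ and $\gamma>0$,

$$I\preceq\nabla^2V_k\preceq\beta I,\qquad \|\Sigma_j-\Sigma_k\|_F+\|\mu_j-\mu_k\|^2\ge\gamma\sqrt d\quad(j\ne k). \tag{4}$$

The second condition asks classes to differ in shape or location. It holds, for example, if $|T_j-T_k|\ge\gamma d$. Put $R=\max_{j,k}\|\mu_j-\mu_k\|$ and define

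$$\tilde\pi_k=\frac{\pi_kT_k^{-p}}{\sum_j\pi_jT_j^{-p}},\qquad \tilde{\mathbb P}=\sum_k\tilde\pi_k\mathbb P_k,\qquad \Delta=\frac{R^2+\sqrt d+\varepsilon}{d}. \tag{5}$$

**Theorem 1 (The generator selected by adaptive weighting).** *Let $p>0$, $\varepsilon\ge0$ and $\eta\in(0,1)$, and assume (4). There is a constant $C=C(p,K,\beta,\gamma,\eta)$ such that the following holds whenever $C\Delta\le1$. With probability at least $1-\eta$ over the seed, every adaptive trajectory for $\mathbb P$ has an output and satisfies*

$$\sup_{0\le t\le1}\|x_t-\tilde x_t\|\le C\Delta,$$

*where $\tilde x_t$ is the exact flow of $\tilde{\mathbb P}$ from the same seed.*

The norm is not divided by $\sqrt d$. For fixed $\varepsilon$, the error vanishes when $R=o(\sqrt d)$ and is $O(d^{-1/2})$ when $R=O(d^{1/4})$. The constant does not depend on the class probabilities.

**Corollary 2 (Generated proportions).** *Fix $p,K,\beta,\gamma$ and let $\Delta\to0$. There are disjoint sets $B_k$ with $\mathbb P_k(B_k)\to1$ such that every measurable choice of adaptive trajectories has*

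$$\Pr(x_0\in B_k)=\tilde\pi_k+o(1).$$

The proof compares two time scales. Classes become distinguishable by $s\approx d^{-1/4}$, whereas denoising removes a noticeable fraction of the residual only at $s\approx1$. While the class is undecided, its examples have squared residual close to $T_k$ and hence weight close to $T_k^{-p}$. Afterward, the conditional law lies in one class, where the weights are nearly constant.

The difficulty is that the flow expands errors precisely where classes compete. Appendix A.3 bounds this expansion on a neighborhood of a typical trajectory.

## 4 CAPTURE BY A REPEATED EXAMPLE

Formula (5) suggests that a class of zero variance should dominate however rare it is. Such a class lies outside Theorem 1, and its advantage turns out to be finite. We now determine it.

Fix $p>0$ and $\varepsilon>0$, and train on $(1-\pi)\mathbb P+\pi\delta_{x^\circ}$. Assume that, for a fixed $\beta\ge1$, the variable $X'=X-x^\circ$ with $X\sim\mathbb P$ satisfies

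$$\mathbb E\|X'\|^2\le\beta d,\qquad \log\mathbb E e^{\langle\theta,X'\rangle}\le\beta(\|\theta\|^2+\sqrt d),\qquad \Pr(\|X'\|^2\le rd)\le(\beta r)^{d/\beta} \tag{6}$$

for all $\theta\in\mathbb R^d$ and $r>0$.

No density or log-concavity is required. For large $d$, examples include the standard Gaussian and the uniform laws on $\{\pm1\}^d$ and on the sphere of radius $\sqrt d$, with any $\|x^\circ\|=O(d^{1/4})$. So do arbitrary mixtures of classes with the Hessian bounds in (4) and means within $O(d^{1/4})$ of $x^\circ$.

Define the critical mass

$$\pi_{\rm c}=\frac{d^{1/2-p}}{\rho_0(\sqrt d)}\asymp\begin{cases}d^{-p/2},&0<p<1,\\ d^{-1/2}/\log d,&p=1,\\ d^{1/2-p},&p>1.\end{cases} \tag{7}$$

**Theorem 3 (Capture).** *Assume (6) and let $d\to\infty$. If $\pi/\pi_{\rm c}\to\infty$, then with probability tending to one every optimal trajectory has output exactly $x^\circ$. If $\pi d^{p/2}\to\infty$, the same holds for every adaptive trajectory.*

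The exact flow outputs $x^\circ$ with probability only $\pi$. The next result shows that, for Gaussian data, no placement of the example improves on (7), nor does any fixed number of examples.

**Theorem 4 (Sharpness).** *Fix $p,\varepsilon>0$, $N\ge1$ and $\eta\in(0,1)$. There is a constant $C$ with the following property. Let $d\ge C$ and $\pi\le\pi_{\rm c}/C$, and train on $(1-\pi)\mathcal N(0,I)+\pi\nu$, where $\nu$ is any law on at most $N$ points. With probability at least $1-\eta$, every optimal trajectory has an output satisfying*

$$\|x_0-G\|\le C\sqrt{\pi/\pi_{\rm c}}.$$

Here $G$ is the output of the exact flow on the clean data.

The exponent comes from the same time scale as before. At $s\approx d^{-1/4}$, the prediction is still within $O(d^{1/4})$ of $x^\circ$. The repeated example has squared residual $O(\sqrt d)$, against order $d$ for clean examples, so its weight is larger by a factor of order $d^{p/2}$. If this offsets its small mass, the prediction stays near $x^\circ$ until the state is too close to $x^\circ$ to have come from clean data. For $p\ge1$, the optimal prediction moves to $x^\circ$ at a still smaller mass. Appendices A.4 and A.5 give the proofs.

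## 5 CONSEQUENCES FOR GENERATION

**The law selected at pure noise is the one generated.** At $t=1$, the conditional data law is $\mathbb P$ itself. In the setting of Theorem 1, Lemma 5 gives $\|T_k^pw_0(\|X-a\|^2)-1\|_{L^1(\mathbb P_k)}=O(\Delta)$ for every stationary $a$. The selected law of Anonymous (2027) at this single time, written in data coordinates, is thus within $O(\Delta)$ of $\tilde{\mathbb P}$ in total variation.

**Spread decides which classes gain.** In this regime, $\tilde\pi_k>\pi_k$ exactly when $T_k^{-p}$ exceeds its average over the data. At $p=1$, a mixture of 90% $\mathcal N(0,I)$ and 10% $\mathcal N(0,I/20)$ is generated in limiting proportions of about 31% and 69%. At this exponent, the average within-class variance changes from the arithmetic mean of the $T_k$ to their harmonic mean.

**The bias can be canceled in advance.** Sample class $k$ during training with probability proportional to $\pi_kT_k^p$, and keep the weight (1). By Theorem 1, the resulting generator is within $O(\Delta)$ of the exact generator of the original data.

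**Pointwise robustness does not pass to the generator.** The geometric median has breakdown point $1/2$ (Lopuhaä & Rousseeuw, 1991). Its smoothed version, the convex loss with $p=1/2$, gives a generator that collapses under contamination of any order larger than $d^{-1/4}$. The prediction weighting of Anonymous (2027) keeps the exact population field and has no such collapse.

## 6 CONCLUSION

When classes are decided before denoising begins, adaptive weighting acts as a fixed resampling of the data by an inverse power of class variance. At the extreme of this preference, one repeated example of mass above (7) takes over the generator.

Our assumptions exclude directions that carry a constant fraction of the total variance. Natural images have such directions, so we do not claim that (5) predicts the proportions of a trained image model. We also do not know whether contamination spread over many points can capture the generator below the threshold (7).

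## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All theorems are proved in Appendix A from the standard inequalities stated there.

## REFERENCES

B. Achilli, M. Benedetti, G. Biroli, and M. Mézard. Theory of speciation transitions in diffusion models with general class structure. Preprint, 2026.

Anonymous. What does one-step flow matching learn with adaptive weighting? Under review at ICLR, 2027.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

G. Biroli, T. Bonnaire, V. de Bortoli, and M. Mézard. Dynamical regimes of diffusion models. arXiv:2402.18491, 2024.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

Z. Geng, M. Deng, X. Bai, J. Z. Kolter, and K. He. Mean Flows for one-step generative modeling. In *NeurIPS*, 2025.

Z. Geng, Y. Lu, Z. Wu, E. Shechtman, J. Z. Kolter, and K. He. Improved Mean Flows: On the challenges of fastforward generative models. In *CVPR*, 2026.

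P.-H. Heilmann and P. Ochs. Euclidean distance-based flow matching. arXiv:2610.18534, 2026.

A. Khrapov et al. Improving diffusion models's data-corruption resistance using scheduled pseudo-Huber loss. arXiv:2403.16728, 2024.

B. Kim, Y.-G. Hsieh, M. Klein, M. Cuturi, J. C. Ye, B. Kawar, and J. Thornton. Simple ReFlow: Improved techniques for fast flow models. In *ICLR*, 2025.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354, 2012.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 2000.

L. Li and Y. Dong. Robust diffusion models via divergence-induced weighted denoising. arXiv:2606.22521, 2026.

M. Li and S. Chen. Critical windows: Non-asymptotic theory for feature emergence in diffusion models. In *ICML*, 2024.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

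H. P. Lopuhaä and P. J. Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Annals of Statistics*, 19, 1991.

S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. arXiv:2307.03111, 2023.

Y. Vardi and C.-H. Zhang. The multivariate $L_1$-median and associated data depth. *PNAS*, 97, 2000.

## A PROOFS

The positive constants $C$ and $\kappa$ may change between lines and depend only on the fixed parameters of the theorem being proved. Each theorem allows us to assume that $d$ is large. Set

$$c=\frac1{1+s^2},\qquad \tau=s^2c,\qquad y=\sqrt c\,z.$$

Then $\varepsilon c/2\le\varepsilon_s\le\varepsilon c$, and (3) gives

$$\frac{\mathrm dy}{\mathrm ds}=\sqrt c\,(a-scz),\qquad x_t=\frac{\sqrt{1+s^2}}{1+s}\,y. \tag{8}$$

We use three standard facts about a probability density $e^{-U}$. If $\nabla^2U\succeq I/\sigma^2$, then the Poincaré inequality $\operatorname{Var}h\le\sigma^2\mathbb E\|\nabla h\|^2$ holds, and every 1-Lipschitz $h$ satisfies $\Pr(|h-\mathbb Eh|\ge r)\le2e^{-r^2/(2\sigma^2)}$ (Bakry et al., 2014). If also $\nabla^2U\preceq LI$, the covariance is at least $I/L$ by the Cramér–Rao inequality.

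### A.1 Estimates within one class

**Lemma 5 (Concentration of the weight).** *Let $X$ have density $e^{-U}$ with $I/c\preceq\nabla^2U\preceq\beta I/c$. For any $a\in\mathbb R^d$ and $\varepsilon'\ge0$, put $S=\|X-a\|^2+\varepsilon'$ and $\bar S=\mathbb ES$. Then*

$$\big\|(S/\bar S)^{-p}-1\big\|_{L^2}\le\frac C{\sqrt d},\qquad \left\|\frac{\mathbb E[S^{-p}X]}{\mathbb E[S^{-p}]}-\mathbb EX\right\|\le C\sqrt{\frac cd}.$$

*Proof.* We have $\bar S\ge dc/\beta$. The function $D=\sqrt{S/\bar S}$ is $\bar S^{-1/2}$-Lipschitz and has $\mathbb ED^2=1$, so $0\le1-\mathbb ED\le\operatorname{Var}D\le\beta/d$. Concentration gives

$$\|D-1\|_{L^4}\le C/\sqrt d,\qquad \Pr(D<1/2)\le2e^{-\bar S/(32c)}.$$

Expanding $U$ at its minimum bounds the density by $(\beta/(2\pi c))^{d/2}$. Multiplying by the volume of a ball gives

$$\Pr(\|X-a\|^2\le rdc)\le(e\beta r)^{d/2}.$$

With $\ell=8p+4$ and $d$ large, it follows that $\mathbb ED^{-2\ell}\le C(\bar S/(dc))^\ell$. By Cauchy–Schwarz,

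$$\mathbb ED^{-\ell}\le2^\ell+Ce^{-\bar S/(64c)}\big(\bar S/(dc)\big)^{\ell/2}\le C.$$

The first claim follows from $|D^{-2p}-1|\le2p|D-1|(1+D^{-2p-1})$ and Hölder's inequality. The second follows from $\|\operatorname{Cov}(D^{-2p},X)\|^2\le c\operatorname{Var}(D^{-2p})$. □

Through Appendix A.3, assume the hypotheses of Theorem 1 and $\Delta\le1$. Translating the data shifts both trajectories equally, so we may take $\|\mu_k\|\le R\le\sqrt d$.

Let $q_k$ be the density of $sX+G$ for class $k$, and let $m_k(z)$ and $\Gamma_k(z)$ be the class's conditional mean and covariance. Its conditional potential has Hessian between $(1+s^2)I$ and $(\beta+s^2)I$. Thus Lemma 5 applies, and $I/(\beta+s^2)\preceq\Gamma_k\preceq cI$. Differentiation in $z$ gives

$$\nabla m_k=s\Gamma_k,\qquad \nabla\log q_k=sm_k-z,\qquad cI\preceq-\nabla^2\log q_k\preceq\beta cI. \tag{9}$$

**Lemma 6 (Conditional moments).** *With $J=\|y\|+\sqrt d$,*

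$$\|m_k-scz\|\le C\sqrt c\,J,\qquad \|m_j-m_k\|\le Cc\big(\|\mu_j-\mu_k\|+\sqrt\tau J\big). \tag{10}$$

*The function $\xi_k=|\operatorname{tr}\Gamma_k/(cT_k)-1|$ satisfies $\|\xi_k\|_{L^4(q_k)}\le C(d^{-1/2}+\tau)$. It changes by at most $C(d^{-1/2}+\tau)$ when $y$ moves by at most one.*

*Proof.* For $Z\sim q_k$, we have $\mathbb Em_k(Z)=\mu_k$, $\mathbb E\nabla\log q_k(Z)=0$ and $\mathbb E\|z-Z\|\le2J/\sqrt c$. The Lipschitz bounds in (9) yield

$$\|m_k-\mu_k\|\le2\sqrt\tau J,\qquad \|m_k-z/s\|\le2\beta\sqrt c\,J/s.$$

The first bound proves (10) for $s\le1$. The second proves it for $s\ge1$, using $\|z/s-scz\|=\sqrt c\,\|y\|/s$.

The ratio $\operatorname{tr}\Gamma_k/(cT_k)$ always lies in $[1/\beta,\beta]$. This settles the claims about $\xi_k$ for $s\ge1$, where $\tau\ge1/2$. For $s\le1$, Cauchy–Schwarz and the conditional Poincaré inequality give

$$\|\nabla\operatorname{tr}\Gamma_k\|=s\,\big\|\operatorname{Cov}(\|X-m_k\|^2,X\mid z)\big\|\le2s\sqrt d.$$

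The ratio is therefore $Cd^{-1/2}$-Lipschitz. Its mean is $1+O(\tau)$, because the law of total variance and the Poincaré inequality for $q_k$ give

$$0\le T_k-\mathbb E\operatorname{tr}\Gamma_k(Z)=\operatorname{tr}\operatorname{Cov}(m_k(Z))\le c^{-1}s^2c^2d=\tau d.$$

Concentration under $q_k$ completes the proof. □

### A.2 Competition between classes

For $j\ne k$, define

$$u_{jk}(s)=\tau\sqrt d+\sqrt\tau\,\|\mu_j-\mu_k\|.$$

**Lemma 7 (Overlap).** *For $j\ne k$, we have $\int\min(q_j,q_k)\le Ce^{-\kappa u_{jk}}$.*

*Proof.* Suppose a 1-Lipschitz function has means differing by $D$ under $q_j$ and $q_k$. Thresholding at the midpoint and using (9) bounds the overlap by $4e^{-cD^2/8}$. A linear function gives $cD^2=\tau\|\mu_j-\mu_k\|^2$. If $\|\mu_j-\mu_k\|^2\ge\gamma\sqrt d/2$, then $u_{jk}\le1+CcD^2$, which proves the claim.

Otherwise $A=\Sigma_j-\Sigma_k$ has $\|A\|_F^2\ge\gamma^2d/4$ and operator norm at most one. The projection $\Pi$ onto either its positive or its negative eigenspaces then has $|\operatorname{tr}\Pi A|\ge\gamma^2d/8$. Consider

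$$h(z)=\big\|\Pi\big(z-s(\mu_j+\mu_k)/2\big)\big\|.$$

Its second moments under $q_j$ and $q_k$ are at most $2d/c$ and differ by at least $s^2\gamma^2d/8$. Each mean is within $c^{-1/2}$ of the square root of the corresponding second moment. Hence $\sqrt c\,D\ge\kappa\tau\sqrt d-2$ for this function. The better of the two tests proves the claim. □

Fix a constant $C_0$. On the ball $\|y\|\le C_0\sqrt d+1$, equations (9) and (10) give

$$\|m_j-m_k\|\le C\sqrt c\,u_{jk}/s,\qquad \|\nabla_y\log(q_j/q_k)\|\le Cu_{jk}. \tag{11}$$

Let $\tilde q=\sum_k\tilde\pi_kq_k$ and $\alpha_k=\tilde\pi_kq_k/\tilde q$. For $\|y\|\le C_0\sqrt d$, let $A_k$ be the supremum of $\alpha_k$ over the ball of radius $r_0$ around $y$. Set $A_k=0$ elsewhere.

**Lemma 8 (Competition near a typical state).** *For a sufficiently small constant $r_0\in(0,1]$ and all $j\ne k$,*

$$\int\tilde q\,A_jA_k\le Ce^{-\kappa u_{jk}},\qquad \int\tilde q\,A_jA_k\,\xi_k\le C(d^{-1/2}+\tau)e^{-\kappa u_{jk}}.$$

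*Proof.* For $i\ne k$, we have $\alpha_k\le\min\{1,\tilde\pi_kq_k/(\tilde\pi_iq_i)\}$. By (11),

$$\tilde\pi_iq_iA_k\le e^{Cr_0u_{ik}}\min(q_i,q_k). \tag{12}$$

Choose $r_0$ so that $Cr_0$ is at most half the rate $\kappa$ in Lemma 7. For each $i$, the triangle inequality supplies $l\in\{j,k\}\setminus\{i\}$ with $u_{il}\ge u_{jk}/2$. Use $A_jA_k\le A_l$, integrate (12) for the pair $(i,l)$, and sum over $i$. This proves the first bound.

For $i\ne k$, (12) and Cauchy–Schwarz give

$$\int\tilde\pi_iq_iA_k\xi_k^2\le e^{Cr_0u_{ik}}\Big(\int\min(q_i,q_k)\Big)^{1/2}\|\xi_k\|_{L^4(q_k)}^2\le C\|\xi_k\|_{L^4(q_k)}^2.$$

The final bound also holds for $i=k$, since $A_k\le1$. Thus $\int\tilde qA_k\xi_k^2\le C(d^{-1/2}+\tau)^2$. Another use of Cauchy–Schwarz, with the first bound, proves the second. □

### A.3 Comparison with the reweighted flow

*Proof of Theorem 1.* Let $a$ be stationary. Write $\mathbb E_k$ for the conditional expectation within class $k$, and set $S=\|X-a\|^2+\varepsilon_s$ and $g_k=(cT_k)^p\,\mathbb E_kS^{-p}$. Since $\pi_kq_k$ is proportional to $\alpha_kT_k^p$, equation (2) and Lemma 5 give

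$$a=\frac{\sum_k\alpha_kg_km_k}{\sum_k\alpha_kg_k}+O\big(\sqrt{c/d}\big). \tag{13}$$

**Boundedness.** By (8), (10) and (13), every adaptive trajectory satisfies $\|\mathrm dy/\mathrm ds\|\le Cc(\|y\|+\sqrt d)$. So does the exact trajectory $\tilde y$ of $\tilde{\mathbb P}$. Since $\int_0^\infty c\,\mathrm ds<\infty$, both converge as $s\to\infty$. On the event $\|G\|\le2\sqrt d$, whose probability tends to one, both stay in a ball of radius $C_0\sqrt d$. We use this $C_0$ in Lemma 8 and work on the ball where (11) holds.

**Error in the field.** Equations (10) and (13) give $\|a-m_k\|^2\le Cc(R^2+\tau d+1)$. Therefore

$$\frac{\mathbb E_kS}{cT_k}=\frac{\operatorname{tr}\Gamma_k+\|a-m_k\|^2+\varepsilon_s}{cT_k}$$

lies in $[1/\beta,C]$ and differs from one by at most $\xi_k+C(\Delta+\tau)$. By Lemma 5,

$$1/C\le g_k\le C,\qquad |g_k-1|\le C(\xi_k+\Delta+\tau).$$

The exact prediction for $\tilde{\mathbb P}$ is $\tilde m=\sum_k\alpha_km_k$, and

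$$\sum_k\alpha_kg_k(m_k-\tilde m)=\sum_{j<k}\alpha_j\alpha_k(g_j-g_k)(m_j-m_k).$$

Combining this identity with (11) and (13) gives

$$\sqrt c\,\|a-\tilde m\|\le\frac{Cc}{\sqrt d}+\frac{Cc}{s}\sum_{j<k}\alpha_j\alpha_k(\xi_j+\xi_k+\Delta+\tau)u_{jk}. \tag{14}$$

The bound extends to convex combinations of stationary predictions.

**Expansion of the exact flow.** In the variable $y$, the exact field has the symmetric Jacobian

$$s\Big(\sum_k\alpha_k\Gamma_k-cI+\sum_{j<k}\alpha_j\alpha_k(m_j-m_k)(m_j-m_k)^\top\Big)\preceq\frac{Cc}{s}\sum_{j<k}\alpha_j\alpha_ku_{jk}^2\,I. \tag{15}$$

As long as $\|y-\tilde y\|\le r_0$, equations (14) and (15) and Lemma 6 imply, for almost every $s$,

$$\frac{\mathrm d}{\mathrm ds}\|y-\tilde y\|\le L(s)\|y-\tilde y\|+E(s),$$

where

$$L=\frac{Cc}s\sum_{j<k}A_jA_ku_{jk}^2,\qquad E=\frac{Cc}{\sqrt d}+\frac{Cc}s\sum_{j<k}A_jA_k(\xi_j+\xi_k+\Delta+\tau)u_{jk}.$$

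Both functions are evaluated on the exact trajectory, whose state $\tilde z_s$ has density $\tilde q$.

**Integration.** For each pair, $u=u_{jk}$ satisfies

$$\tau\le\Delta u,\qquad \frac cs\,\mathrm ds=\frac{\mathrm d\tau}{2\tau}\le\frac{\mathrm du}u.$$

Lemma 8 therefore gives

$$\mathbb E\int_0^\infty L\,\mathrm ds\le C\int_0^\infty ue^{-\kappa u}\,\mathrm du\le C,$$

$$\mathbb E\int_0^\infty E\,\mathrm ds\le\frac C{\sqrt d}+C\Delta\int_0^\infty(1+u)e^{-\kappa u}\,\mathrm du\le C\Delta.$$

By Markov's inequality, with probability at least $1-\eta$ we have $\|G\|\le2\sqrt d$, $\int L\le C/\eta$ and $\int E\le C\Delta/\eta$. This event does not depend on the adaptive trajectory. Until the distance first reaches $r_0$, Grönwall's inequality gives

$$\|y-\tilde y\|\le Ce^{C/\eta}\Delta/\eta.$$

For small enough $\Delta$, this is less than $r_0$, so it holds for all $s$. Equation (8) transfers the bound to $x_t$. □

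*Proof of Corollary 2.* Apply the two tests in Lemma 7 to $X$ itself. For each pair, one of them is a 1-Lipschitz function $h_{jk}=h_{kj}$ whose means under $\mathbb P_j$ and $\mathbb P_k$ differ by $D_{jk}\ge\kappa d^{1/4}$. The sets

$$B_k=\{x:\ |h_{jk}(x)-\mathbb E_{\mathbb P_k}h_{jk}|<D_{jk}/2\ \text{ for all }j\ne k\}$$

are disjoint. By concentration, the unit ball around a sample from $\mathbb P_k$ lies in $B_k$ with probability tending to one. Theorem 1 gives $\|x_0-\tilde x_0\|\to0$ in probability, and $\tilde x_0\sim\tilde{\mathbb P}$. □

### A.4 Capture above the threshold

*Proof of Theorem 3.* Translate so that $x^\circ=0$. Put $\lambda=\pi/\pi_{\rm c}$ when considering optimal predictions, and $\lambda=\pi d^{p/2}$ when considering all stationary predictions. In both cases $\lambda\to\infty$, so $\pi\ge d^{-C}$. Set

$$\Omega=\{\|G\|^2\le d+d^{2/3}\},\qquad s_1=d^{-1/8},\qquad b_0=1/(e\beta).$$

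Then $\Pr(\Omega)\to1$. The last condition in (6), summed over geometric shells, gives

$$\Pr(\|X\|^2\le b_0d)+\mathbb E\big[\|X\|^{-1};\ \|X\|^2\le b_0d\big]\le Ce^{-d/\beta}. \tag{16}$$

We work on $\Omega$ and bound the predictions at all states with $\|z-G\|\le1$. These states have $\|z\|\le2\sqrt d$. Write $n=n_{s,z}$ and

$$\Lambda(s,z)=\int n\,\mathrm d\mathbb P,\qquad W=\int w_s(\|x-a\|^2)\,n\,\mathrm d\mathbb P.$$

Let $m^w$ be the mean of the law proportional to $w_s(\|x-a\|^2)\,n\,\mathbb P$. Stationarity reads

$$a=\vartheta\,m^w,\qquad \vartheta=\frac{(1-\pi)W}{\pi w_s(\|a\|^2)+(1-\pi)W}\in[0,1]. \tag{17}$$

**Early means are small.** Let $s\le s_1$ and $u=s^2\sqrt d$. For any law $\mathbb Q$, the entropy inequality says that $\mathbb E_{\mathbb Q}\langle\theta,X\rangle\le{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^{\langle\theta,X\rangle}$. Using (6) and optimizing over $\theta$ gives

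$$\|\mathbb E_{\mathbb Q}X\|^2\le4\beta\big({\rm KL}(\mathbb Q\|\mathbb P)+\beta\sqrt d\big). \tag{18}$$

In particular, $\|\mathbb E_{\mathbb P}X\|\le2\beta d^{1/4}$.

Take $\mathbb Q\propto hn\mathbb P$, with either $h=1$ or $h=w_s(\|x-a\|^2)$, and put $M=\|\mathbb E_{\mathbb Q}X\|$. In the second case, $h\le C$ and $\|a\|\le M$. Jensen's inequality gives

$$\begin{aligned}{\rm KL}(\mathbb Q\|\mathbb P)&\le\mathbb E_{\mathbb Q}\log(hn)-\mathbb E_{\mathbb P}\log(hn)\\&\le2s\sqrt d\,(M+2\beta d^{1/4})+\beta s^2d/2+C\log(d+M^2).\end{aligned}$$

Substituting in (18) and absorbing the terms containing $M$ yields

$$M^2\le Q_s:=C\sqrt d\,(1+u),\qquad \sqrt d\le Q_s\le Cd^{3/4}. \tag{19}$$

The case $h=1$ shows that $\|\nabla_z\log\Lambda\|\le s\sqrt{Q_s}\le C(1+u)$. The other case shows that $\|a\|^2\le\|m^w\|^2\le Q_s$.

It follows that the weight is at most $Cd^{-p}$ on $\{\|x\|^2>b_0d\}$. By (16), the remaining region contributes at most $Ce^{2sd-d/\beta}$ to $W$. Jensen's inequality gives $\Lambda\ge e^{-o(d)}$, uniformly for $s\le s_1$. Hence

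$$W\le Cd^{-p}\Lambda. \tag{20}$$

**The repeated example holds early predictions near zero.** For any stationary prediction, (17), (19) and (20) give $\vartheta\le C\Lambda(1+u)^p/(\pi d^{p/2})$ and $\|a\|^2\le\vartheta Q_s$.

For an optimal prediction, compare its loss with the loss at zero. Concavity of $\rho_s$ gives

$$\rho_s(\|x\|^2)-\rho_s(\|x-a\|^2)\le w_s(\|x-a\|^2)\big(2\langle x,a\rangle-\|a\|^2\big),$$

so that

$$\pi\rho_s(\|a\|^2)\le W\|m^w\|^2\le C\Lambda d^{1/2-p}(1+u).$$

Concavity and $\rho_s\ge\rho_0$ also give $\rho_s(\|a\|^2)\ge\|a\|^2\rho_0(\sqrt d)/Q_s$. Thus $\|a\|^2\le CQ_s\Lambda(1+u)\pi_{\rm c}/\pi$.

In both cases, the gradient bound on $\log\Lambda$ lets us replace $z$ by $G$ and conclude that

$$\|a\|\le C\lambda^{-1/2}d^{1/4}e^{Cu}\sqrt{\Lambda(s,G)}\qquad(s\le s_1). \tag{21}$$

The function $\Lambda(s,\cdot)$ is the density of $sX+G$ relative to the law of $G$. For $A=\{z:\|z\|\ge\sqrt d+b_0u/6\}$, Cauchy–Schwarz gives

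$$\mathbb E\sqrt{\Lambda(s,G)}\le\Pr(G\in A)^{1/2}+\Pr(sX+G\notin A)^{1/2}\le Ce^{-\kappa u^2}.$$

For the last step, $\|sx+G\|$ has Gaussian concentration, and its mean is within one of $\sqrt{d+s^2\|x\|^2}$. This quantity is at least $\sqrt d+b_0u/3$ when $\|x\|^2>b_0d$, and (16) handles the other values of $x$. Substituting $s=d^{-1/4}\sqrt u$ now shows that the expected integral of the right side of (21) over $[0,s_1]$ is at most $C\lambda^{-1/2}$.

**Clean examples are negligible later.** Let $s\ge s_1$. We have

$$\frac{w_s(\|x-a\|^2)}{w_s(\|a\|^2)}\le\Big(2+\frac{2\|x\|^2}{\varepsilon_s}\Big)^p,\qquad \frac1{\varepsilon_s}\le Cd^{1/4}s^2.$$

Put $g_x=\langle G,x\rangle/\|x\|$. Using (17) and the variable $v=s\|x\|$, we find that every stationary prediction satisfies

$$\|a\|\le\frac{d^C}{s^2}\int\frac{F_x}{\|x\|}\,\mathbb P(\mathrm dx),\qquad F_x=\sup_{v\ge s_1\|x\|}(1+v)^{2p+2}e^{v(g_x+1)-v^2/2}. \tag{22}$$

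On $\Omega$, we have $F_x\le d^Ce^{g_x^2/2+g_x}$. The variable $g_x$ is standard normal and independent of $\|G\|^2-g_x^2\sim\chi^2_{d-1}$. For any interval $\mathcal I$,

$$\mathbb E[F_x;\ \Omega,\ g_x\in\mathcal I]\le d^C\int_{\mathcal I\cap[-2\sqrt d,\,2\sqrt d]}e^g\,\Pr\big(\chi^2_{d-1}\le d+d^{2/3}-g^2\big)\,\mathrm dg. \tag{23}$$

This is always at most $e^{3\sqrt d}$. By (16), points with $\|x\|^2\le b_0d$ contribute at most $e^{-\kappa d}$ to the expectation on $\Omega$ of the integral in (22).

For the other points, $v\ge v_1:=\sqrt{b_0}\,d^{3/8}$. If $g_x\le v_1/5$, then $g_x+1\le v/4$ and $F_x\le e^{-\kappa d^{3/4}}$. If $g>v_1/5$, then $d^{2/3}+1\le g^2/2$. The inequality $\Pr(\chi^2_k\le k-r)\le e^{-r^2/(4k)}$ (Laurent & Massart, 2000) bounds the integrand in (23) by

$$e^{g-g^4/(16d)}\le e^{-\kappa\sqrt d},$$

since $g^3/d\ge\kappa d^{1/8}$. The expected integral on $\Omega$ of the bound in (22) over $[s_1,\infty)$ is therefore at most $e^{-\kappa\sqrt d}$.

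**The trajectory stays bounded.** By Markov's inequality, with probability tending to one the bounds (21) and (22) have total time integral less than one. A solution of (3) then cannot leave the unit ball around $G$. Hence $x_t=tz_s\to0$. □

### A.5 Stability below the threshold

*Proof of Theorem 4.* Put $\lambda=\pi/\pi_{\rm c}$. We may assume $\pi\le1/2$ and $d>\varepsilon$. The clean conditional law is $\mathcal N(m,cI)$, with $m=scz=\sqrt\tau\,y$. Up to a positive factor, the conditional loss is

$$(1-\pi)\,\mathcal L(\|a-m\|^2)+\pi\sum_x\nu(\{x\})\,M_x\,\rho_s(\|x-a\|^2).$$

Here $\mathcal L(r)=\mathbb E\rho_s(c\chi^2_d(r/c))$, where $\chi^2_d(\cdot)$ is a noncentral chi-square variable, and

$$\log M_x=s\sqrt{1+s^2}\,\langle y,x\rangle-\frac{s^2}2\big(\|x\|^2+\|y\|^2\big)+\frac d2\log(1+s^2).$$

**Likelihood ratios.** Choose $b\ge4$, depending only on $N$ and $\eta$, so that with probability at least $1-\eta$,

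$$d-b\sqrt d\le\|G\|^2\le4d,\qquad \langle G,x\rangle\le(b-1)\|x\|\quad\text{for every atom }x.$$

If $\|y-G\|\le1$, then $\|y\|^2\ge d-2b\sqrt d$ and $\langle y,x\rangle\le b\|x\|$. We also have

$$s^2-\log(1+s^2)\ge s^2\tau/2,\qquad bs\sqrt{1+s^2}\,\|x\|\le b^2(1+s^2)+s^2\|x\|^2/4.$$

For $d\ge b^2$, these bounds give

$$\log M_x\le b^2-s^2\|x\|^2/4+s^2\sqrt d\,\big(2b-\tau\sqrt d/4\big).$$

The last term is at most $-s^2\sqrt d$ when $\tau\sqrt d\ge8b+4$. Otherwise $\tau\le1/2$ for large $d$, and $s^2\sqrt d\le16b+8$. In either case,

$$M_x\le C\exp\big(-s^2\|x\|^2/4-s^2\sqrt d\big). \tag{24}$$

**Cost of moving the prediction.** We have

$$\mathcal L'(r)=\mathbb Ew_s\big(c\chi^2_{d+2}(r/c)\big)\ge w_s\big(c(d+2)+r\big).$$

To verify the identity, write $\rho_s$ as a positive mixture of the functions $v\mapsto1-e^{-\theta v}$. Then differentiate $\mathbb Ee^{-\theta\chi^2_d(r)}=(1+2\theta)^{-d/2}e^{-r\theta/(1+2\theta)}$ in $r$. The inequality is Jensen's.

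For an optimal prediction $a$, define

$$U=\frac{\|a-m\|^2}c,\qquad Q_x=\sqrt d+\frac{\|x-m\|^2}c,\qquad \psi(r)=\int_0^r(d+v)^{-p}\,\mathrm dv.$$

Since $\varepsilon c/2\le\varepsilon_s\le\varepsilon c$, we have

$$\mathcal L(cU)-\mathcal L(0)\ge\kappa c^{1-p}\psi(U),\qquad \rho_s(cQ_x)\le Cc^{1-p}\rho_0(Q_x).$$

Comparing the losses at $a$ and $m$ gives $\psi(U)\le C\pi M_x\rho_0(Q_x)$ for some atom $x$.

The ratio $\rho_0/\psi$ is nonincreasing, because both functions vanish at zero and the ratio of their derivatives is nonincreasing. Its value at $\sqrt d$ is at most $2^p/\pi_{\rm c}$. Thus

$$\psi(U)\le C\lambda M_x\,\psi(Q_x).$$

By (24), $C\lambda M_x\le1$ when $\lambda$ is small enough. Since $\psi$ is concave and strictly increasing with $\psi(0)=0$, it follows that $U\le C\lambda M_xQ_x$.

**Integration.** While $\|y-G\|\le1$, equations (8) and (24) give

$$\Big\|\frac{\mathrm dy}{\mathrm ds}\Big\|\le C\sqrt\lambda\sum_x\big(d^{1/4}+\|x\|+s\sqrt d\big)\exp\big(-s^2\|x\|^2/8-s^2\sqrt d/2\big).$$

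Each summand has an integral over $s\in[0,\infty)$ bounded by an absolute constant. The total length of the path is therefore at most $CN\sqrt\lambda$. For small $\lambda$ this is less than one, so the estimate holds for all time. The path converges, and $\|x_0-G\|\le C\sqrt\lambda$. □
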